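# Distribution-free prediction regions for mixed models with small clusters: a nearly parametric rate for gamma responses, but not for Gaussian ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction of the next response in a cluster that has been observed $M$ times, given $K$ other clusters of fixed size $m\le M$. Coverage is required in finite samples under every two-layer hierarchical distribution. Error is the expected length, truncated at one, of the symmetric difference from the shortest conditional prediction region. We construct two valid regions for $m\ge4$. The first uses no working model. It is asymptotically of minimal length when the hierarchical distribution is complete and its predictive density has no flat parts, as in Gaussian, gamma and inverse Gaussian mixed models with a random intercept. This general statement fails for $m\le3$. The second region certifies a parametric interval. For the gamma mixed model with log link, bounded covariates, shape greater than one and a normal random intercept, its error is $K^{-1/2}$ up to logarithmic factors, which is optimal. In the same model, every region that is valid under exchangeability alone has error bounded away from zero. In the Gaussian random intercept model, every valid region misses the rate $K^{-1/2}$ by a power of $K$. The main tool is a lower bound for the coverage probability that holds for all distributions, is nearly tight at the model, and can be estimated from four observations per cluster.

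## 1 Introduction

Conformal prediction turns a fitted model into a prediction region whose coverage does not depend on the model being right (Vovk et al., 2005). With a density as the conformity measure, the region can also be asymptotically of minimal length (Lei and Wasserman, 2014). Eck and Crawford (2019) used the fitted density of a generalized linear model for this purpose, with gamma regression as their main example. Their aim was to combine validity under misspecification with the rate $\sqrt{\log(n)/n}$ under correct specification. They closed with the expectation that such optimality would carry over to random effects and to generalized linear mixed models (GLMMs).

We take up that question for the prediction of a further observation from a cluster that has already been seen, which is Task 2 of Dunn et al. (2023). Suppose that every patient in a study has had four visits, and that we want to predict the fifth measurement of one patient. The best region under a GLMM uses all four of that patient's measurements. Its coverage is therefore the probability of an event that involves five measurements, and no patient has five. No conformity score of the required kind can be computed, however many patients there are.

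We prove three things about this problem.

First, four observations per cluster are enough for validity and asymptotically minimal length, whatever the fixed length of the history used for prediction. One region achieves this at every hierarchical distribution that is complete and has a predictive density without flat parts (Theorem 1). It needs no knowledge of the family, the link or the random effects distribution. There is a GLMM in this class for which three observations are not enough (Theorem 4(d)).

Second, and this is our main result, the parametric rate is attainable up to logarithms in the gamma GLMM with log link, bounded covariates, shape greater than one and a normal random intercept (Theorem 2 and Corollary 1). Under regularity assumptions, we obtain $K^{-1/2+o(1)}$ for other positive exponential families with compactly supported random effects. Permutation arguments cannot give the gamma result: a region that is valid for all finitely exchangeable clusters is not even consistent there (Theorem 4(b)).

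Third, the parametric rate is unattainable in the Gaussian random intercept model, for every $m\le M$ (Theorem 4(c)). So the rate that Eck and Crawford sought depends on the response family.

Our starting point is a rigidity phenomenon. Vandermeulen and Scott (2019) showed that a finite mixture with linearly independent components is determined by the law of four conditionally independent observations. Newman (2026a, b) established four-observation rigidity for Gaussian exchangeable sequences and for complete mixtures. Zheng and Zhou (2026) showed that two observations suffice in the Gaussian case. Theorem 1 rests on this known uniqueness property. The rate requires a stability bound that is almost linear in the sampling error, and Theorem 3 supplies it.

## 2 Background

### 2.1 Two-layer hierarchical data

A *hierarchical law* $\Pi$ is a distribution over probability measures on $\mathbb R^d\times\mathbb R$. Let $P_0,\dots,P_K$ be independent draws from $\Pi$. Given these, the pairs $Z_{ji}=(X_{ji},Y_{ji})$ are independent, with $Z_{ji}\sim P_j$. The law of $n$ pairs from one cluster is
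$$\mu_n(\Pi)=\int P^{\otimes n}\,\Pi(dP).$$

Fix $m\le M$ and $0<\alpha<1$, and put $N=M+1$. We observe $m$ pairs from each of the clusters $1,\dots,K$, together with the history $W=(Z_{01},\dots,Z_{0M},X_{0N})$. The target is $Y_{0N}$. A balanced study has $M=m$. All limits are taken as $K\to\infty$, and $\nu$ is Lebesgue measure.

For a bounded function $F$ of $n$ observations, write $F[P]=\int F\,dP^{\otimes n}$. We call $P\mapsto F[P]$ a *polynomial of degree $n$ with kernel $F$*. Degrees add under multiplication, and the mean of $F[P]$ under $\Pi$ is $\int F\,d\mu_n(\Pi)$.

### 2.2 Notions of validity and efficiency

**Definition 1 (validity).** A possibly randomized region $\widehat C$ is *valid* if $\mathbb P\{Y_{0N}\in\widehat C(W)\}\ge1-\alpha$ for every $K$ and every $\Pi$.

**Definition 2 (exchangeable validity).** The region is *exchangeably valid* if the same inequality holds whenever the $N$ pairs of cluster 0 have an exchangeable law and the other clusters are independent draws from its $m$-dimensional marginal.

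Efficiency is assessed at laws that satisfy the following condition.

**Assumption 1.** The target has a conditional density $p(\cdot\mid W)$, and almost surely $\nu\{y:p(y\mid W)=t\}=0$ for every $t>0$.

The minimal length region is then $C^{(\alpha)}_\Pi(w)=\{y:p(y\mid w)\ge t(w)\}$, where $t(w)$ gives conditional probability $1-\alpha$. The error of $\widehat C$ is
$$\mathcal R_K(\widehat C,\Pi)=\mathbb E\min\left[1,\ \nu\{\widehat C(W)\,\triangle\, C^{(\alpha)}_\Pi(W)\}\right].$$
We say that $\widehat C$ is *asymptotically of minimal length* at $\Pi$ if this tends to zero.

## 3 Prediction regions for mixed models

Both of our regions use only the first four pairs of clusters $1,\dots,K$.

### 3.1 Minimal length without a working model

Call $\Pi$ *complete* if $w\in L^2(\Pi)$ and $\mathbb E\{w(P_0)\mid Z_{01}\}=0$ imply $w=0$. Equivalently, the polynomials of degree one are dense in $L^2(\Pi)$.

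Let $\mathcal A_0$ be the trivial partition of $\mathbb R^{d+1}$. For $j\ge1$, let $\mathcal A_j$ cut every axis at the multiples of $2^{-j}$ in $[-j,j]$. For a signed measure on tuples of observations, $\|\cdot\|_j$ is the sum of its absolute masses on products of cells of $\mathcal A_j$. Let $J$ be the largest integer with $|\mathcal A_J|^4\le\sqrt K$, let $\widehat\mu$ be the empirical law of the $K$ quadruples, and put
$$\mathcal U=\{\Pi':\|\mu_4(\Pi')-\widehat\mu\|_J\le K^{-1/8}\}.$$
Choose $\widehat\Pi\in\mathcal U$ as a function of the cell counts. Let $\hat\jmath$ be the largest $j\le J$ for which
$$\sup_{\Pi'\in\mathcal U}\|\mu_N(\Pi')-\mu_N(\widehat\Pi)\|_j\le2^{-j},$$
and set $\alpha_0=\alpha-K^{-1/8}-2^{-\hat\jmath}$.

Let $\hat p(y\mid w)$ be the histogram of the target under $\widehat\Pi$ at level $\hat\jmath$, conditional on the cell of $w$. It is zero on unbounded cells and when the cell of $w$ is null. Define
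$$\widehat C_{\rm hist}(w)=\{y:\hat p(y\mid w)\ge\hat t(w)\},$$
where $\hat t(w)$ is the largest positive threshold that retains $\hat p$-mass at least $1-\alpha_0$. Return $\mathbb R$ if there is no such threshold or if $\mathcal U$ is empty.

**Theorem 1.** *Let $m\ge4$. The region $\widehat C_{\rm hist}$ is valid. It is asymptotically of minimal length at every complete $\Pi$ that satisfies Assumption 1.*

**Remarks:**

1. All proofs are in the Appendix.
2. Taking the worst case over a confidence set is an established device (Berger and Boos, 1994). Ignatiadis and Wager (2022) use it for mixtures with a known likelihood. Here the likelihood is unrestricted.

### 3.2 Certified parametric regions

Our working model $\{\Pi_\psi:\psi\in\Psi\}$ has an open Euclidean parameter set and the form
$$Y_{ji}=e^{X_{ji}'\beta}\,T_{ji},\qquad T_{ji}\mid b_j\ \sim\ \frac{h(t)e^{-b_jt}}{L(b_j)}\,dt\ \text{ on }(0,\infty),\qquad b_j\sim G. \tag{1}$$
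The parameter $\psi$ contains $\beta$ and any parameters of $h$ and $G$. The covariates are bounded, iid from a fixed unknown law, and independent of the $b_j$ and $T_{ji}$. Write $U_i=\log T_{0i}$. The predictive law of $U_N$ depends on the history only through $\sigma=\log\sum_{i\le M}e^{U_i}$. The next two assumptions are made at every $\psi$ and every level $\alpha$.

**Assumption 2.** Near $\psi$, the map $\psi'\mapsto\mu_4(\Pi_{\psi'})$ is Lipschitz in total variation, and $\mathbb E_{\psi'}e^{c|U_1|}$ is bounded for some $c>0$. There is an estimator $\hat\psi$, computed from $\lfloor K/3\rfloor$ clusters and taking countably many values in $\Psi$, with $\mathbb P_\psi(|\hat\psi-\psi|>K^{-1/2}\log K)=O(1/K)$.

**Assumption 3.** The minimal length region is
$$\{y>0:\ e_-(\sigma;\psi,\alpha)\le\log y-x'\beta\le e_+(\sigma;\psi,\alpha)\},$$
and $\mathbb E\,e^{e_+}<\infty$. The functions $e_\pm$ are Lipschitz on the product of $\mathbb R$ with a neighborhood of $(\psi,\alpha)$. Uniformly on that neighborhood, they extend holomorphically in $\sigma$ to a fixed strip around $\mathbb R$, with bounded derivative.

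The rate is governed by how well one observation can imitate several. Below, $\|\cdot\|$ is the total variation norm.

**Definition 3 (product cost).** Let $\Pi_0$ be a hierarchical law for real observations, and let $\|\cdot\|_0$ be the norm of $L^2(\Pi_0)$. The *product cost* $\Lambda(\Pi_0,\varepsilon)$ is the least positive integer $\Lambda$ for which there are at most $\Lambda$ complex functions $f_k$ and complex measures $q_k$, with $|f_k|\le1$ and $\|q_k\|\le\Lambda$, such that:

- (i) $\int\|P-\sum_kf_k[P]\,q_k\|^2\,\Pi_0(dP)\le\varepsilon^2$;
- (ii) for all $n\le N$ and all $k_1,\dots,k_n$, some function $g$ of one observation has $|g|\le\Lambda$ and $\|f_{k_1}[P]\cdots f_{k_n}[P]-g[P]\|_0\le\varepsilon$.

We write $\Lambda(\psi,\varepsilon)$ for the product cost of the hierarchical law of $\log T$ under $\Pi_\psi$.

A *staircase* in a square grid is a set whose indicator is monotone in each coordinate, in a fixed direction for each. A function $F:\mathbb R^N\to[-1,1]$ has *complexity* $(\kappa,\ell)$ if it satisfies two conditions. It depends on each argument only through the nearest point of a fixed grid of $2^\ell$ points. When any $N-2$ arguments are held fixed, it is a sum of at most $\kappa$ indicators of staircases, with signs $\pm1$.

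Let $R=\log^2K$ and $k_0=\lceil\log^4K\rceil$. Take $2^\ell$ equally spaced points from $-R$ to $R$, with $\ell$ least such that the spacing is at most $K^{-2}$. Let $\bar u$ be the grid point nearest to $u$, and let $\bar\sigma=\log\sum_{i\le M}e^{\bar u_i}$. For $K\le3/\alpha$ we return $\mathbb R$. Otherwise we split the clusters into three folds of size $n_K=\lfloor K/3\rfloor$ and proceed as follows.

1. **Fit.** Compute $\hat\psi$ on the first fold. Transform every pair to $u=\log y-x'\hat\beta$, with $u=-R$ if $y\le0$. With $c_N$ from Theorem 3 below, put
$$\kappa=4(k_0+1),\qquad B=\{2\kappa(\ell+1)\Lambda(\hat\psi,1/K)\}^{c_N},\qquad \hat\alpha=\alpha-\frac{B\log^2K}{\sqrt K}.$$
2. **Propose.** If $\hat\alpha>0$, let $\tilde e_\pm$ be the best uniform approximations of $e_\pm(\cdot;\hat\psi,\hat\alpha)$ on $[-2R,2R]$ by polynomials of degree $k_0$, and set
$$F(u_1,\dots,u_N)=\mathbb 1\{\bar u_N\le\tilde e_+(\bar\sigma)+2/K\}-\mathbb 1\{\bar u_N<\tilde e_-(\bar\sigma)-2/K\}.$$
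The proposal $\widetilde C(W)$ is the set of responses for which $F=1$.
3. **Certify.** Apply Theorem 3 to $F$ and the fitted law of $\log T$, with $\varepsilon=1/K$, to obtain a function $H$. Let $\overline H$ be its average over the transformed quadruples of the second fold. Accept if
$$\overline H-B\sqrt{2\log(K)/n_K}\ge1-\alpha. \tag{2}$$

The region $\widehat C_{\rm par}$ is $\widetilde C$ if $\hat\alpha>0$ and (2) holds. Otherwise it is $\widehat C_{\rm hist}$, computed from the third fold at level $\alpha-1/K$.

**Theorem 2.** *Let $m\ge4$, and let the working model (1) satisfy Assumptions 2 and 3. Then $\widehat C_{\rm par}$ is valid. Let $\Lambda_K$ be the supremum of $\Lambda(\psi',1/K)$ over a neighborhood of $\psi$. If $\Lambda_K=K^{o(1)}$, then*
$$\mathcal R_K(\widehat C_{\rm par},\Pi_\psi)=O\left\{\frac{(\Lambda_K\log K)^{c}}{\sqrt K}\right\},$$
*where $c$ depends only on $M$.*

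The certificate comes from the following inequality.

**Theorem 3.** *For each $N\ge2$ there is a constant $c_N$ with the following property. Let $F$ have complexity $(\kappa,\ell)$, let $\Lambda=\Lambda(\Pi_0,\varepsilon)$ be finite, and put $B=\{2\kappa(\ell+1)\Lambda\}^{c_N}$. Then there is a function $H:\mathbb R^4\to[-B,B]$ such that*
$$H[P]\le F[P]\quad\text{for every probability measure }P,$$
*and*
$$\int(F[P]-H[P])\,\Pi_0(dP)\le B\varepsilon^2.$$

**Remarks:**

1. The first inequality does not involve the working model. It bounds a quantity of degree $N$ by one of degree four.
2. Suppose that we bounded the loss of coverage by a distance from the model, and estimated the square of that distance. This would give only $K^{-1/4}$. The proof instead captures the whole first-order loss by a polynomial of degree three, and pays only for squared terms.
3. Any valid region can replace $\widehat C_{\rm hist}$ as the fallback.

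### 3.3 Example: generalized linear mixed models

Consider a GLMM with iid covariates and an independent random effect $b\sim G$ in $\mathbb R^q$. Given $(x,b)$, the response has density $h(y)\exp\{y\vartheta-c(\vartheta)\}$, with $h>0$ on an open interval. The canonical parameter $\vartheta$ is a continuous one-to-one function of $x'\beta+z(x)'b$.

**Proposition 1.** *The GLMM is complete if $b$ is a random intercept. It is also complete if $G$ has a moment generating function near zero and the set $\{tz:t\in\mathbb R,\ z\in\operatorname{supp}z(X)\}$ has nonempty interior.*

For Gaussian, gamma and inverse Gaussian responses, the predictive density is analytic and nonconstant on an interval. Assumption 1 therefore holds, and Theorem 1 applies under the conditions of Proposition 1.

By *the gamma model* we mean
$$Y_{ji}=\exp(X_{ji}'\beta+\theta_j)\,\epsilon_{ji},\qquad\theta_j\sim N(0,\tau^2),\qquad\epsilon_{ji}\sim\text{Gamma}(a,1), \tag{3}$$
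with unknown $\beta$, $\tau>0$ and $a>1$. The covariates are bounded and include an intercept, and $\mathbb EXX'$ is invertible. This is (1) with $h(t)=t^{a-1}$ and $b=e^{-\theta}$.

**Proposition 2.**

*(a) The gamma model satisfies Assumptions 2 and 3, and $\Lambda_K\le(\log K)^{O(1)}$.*

*(b) In (1), let $h$ be fixed, positive and continuous, with $t^{-1}\log h(t)\to0$ as $t\to\infty$. Let its Laplace transform $L$ converge and have no zeros on $\operatorname{Re}b>0$. Let all the laws $G$ be supported in one compact subinterval of $(0,\infty)$. Then $\Lambda_K=K^{o(1)}$.*

**Corollary 1.** *Let $m\ge4$. There is a valid region whose error, at every parameter of the gamma model, is $O\{K^{-1/2}(\log K)^C\}$ for some $C$ depending on $a$ and $M$. For the models of Proposition 2(b) that satisfy Assumptions 2 and 3, the error of $\widehat C_{\rm par}$ is at most $K^{-1/2+o(1)}$.*

The condition on zeros in (b) holds whenever the family is infinitely divisible, since such laws have nonvanishing characteristic functions. The inverse Gaussian family is an example.

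The reason for (a) is as follows. In a location family whose errors have characteristic function $\varphi$, replacing the frequencies $s$ and $t$ of two observations by the frequency $s+t$ of one costs the factor $\varphi(s)\varphi(t)/\varphi(s+t)$. For log-gamma errors this factor grows at most polynomially. For Gaussian errors it is $e^{st}$.

### 3.4 Lower bounds

**Theorem 4.** *Let $1\le m\le M$. The following bounds hold for large $K$, with $c>0$ and the $o(1)$ term not depending on the region.*

*(a) In the gamma model, every valid region has $\mathcal R_K\ge c\,(K\log K)^{-1/2}$.*

*(b) In the gamma model with $M\ge2$, every exchangeably valid region has $\mathcal R_K\ge c$.*

*(c) Let $Y_{ji}=\theta_j+\epsilon_{ji}$, with $\theta_j\sim N(0,\tau^2)$, $\tau>0$ and $\epsilon_{ji}\sim N(0,1)$. Every valid region has $\mathcal R_K\ge K^{-\gamma-o(1)}$, where*
$$\gamma=\frac14\left\{1+\frac{1+m\tau^2}{1+(M+1)\tau^2}\right\}<\frac12 .$$

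*(d) Let $m\le3\le M$. Let the responses have density $be^{by}/(e^b-1)$ on $(0,1)$, with $b\sim N(0,\tau^2)$ and $\tau>0$. This GLMM is complete and satisfies Assumption 1, but every valid region has $\mathcal R_K\ge c$.*

These bounds apply even to regions that are built with knowledge of the true parameter. They measure the cost of validity alone.

## 4 Existing prediction techniques for hierarchical data

Dunn et al. (2023) and Bersson and Hoff (2024) apply conformal prediction within the target cluster, and use the other clusters to improve the conformity measure. Their guarantee is conditional on $P_0$, and so is stronger than Definition 1. Without randomization, it needs about $1/\alpha$ observations in the target cluster to give a bounded region.

Lee et al. (2023) calibrate across clusters to predict for a new cluster. Dobriban and Yu (2025) treat a partly observed cluster through a symmetry group. Mallick et al. (2026) allow the number of initial observations in the target cluster to be set separately from the sizes of the other clusters.

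A proof of coverage that uses only permutations of clusters, and of the observed and target pairs within clusters, establishes exchangeable validity. Theorem 4(b) applies to every such method when $m\le M$. Our regions escape that bound because they use conditional independence within clusters, under which a square $|D[P]|^2$ is both nonnegative and estimable.

## 5 Discussion

With four observations per cluster, distribution-free validity is compatible with asymptotically minimal length across the standard continuous GLMMs. The rate depends on the family. It is nearly parametric in the gamma model, and polynomially slower in the Gaussian random intercept model.

The results have limits. Validity is marginal over the target cluster, and $M$ is fixed. The powers of $\log K$ are large, so the constructions establish what is attainable and are not proposed for moderate samples. We report no numerical study. For the families in Proposition 2(b), Assumptions 2 and 3 are hypotheses that we have not verified. We do not determine the exact Gaussian exponent, the gamma rate for $m\le3$, or rates under random slopes.

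## Appendix: Mathematical details

### Proof of Theorem 1

The first lemma is the rigidity property discussed in the Introduction (Vandermeulen and Scott, 2019; Newman, 2026b). We include a short proof, which resembles the flat extension argument of Curto and Fialkow (1996). It works on any measurable space.

**Lemma 1.** *If $\Pi$ is complete and $\mu_4(\Pi')=\mu_4(\Pi)$, then $\mu_n(\Pi')=\mu_n(\Pi)$ for all $n$.*

*Proof.* Let $|f_i|\le1$. We claim that, for every $\varepsilon>0$, some polynomial $g[P]$ of degree one is within $\varepsilon$ of $f_1[P]\cdots f_n[P]$ in both $L^2(\Pi)$ and $L^2(\Pi')$. This is clear for $n=1$. Given $g$ for $n$, choose $g'$ such that $g[P]f_{n+1}[P]-g'[P]$ has norm at most $\varepsilon$ in $L^2(\Pi)$. Its square has degree four, so its norm in $L^2(\Pi')$ is the same. Thus $g'$ serves for $n+1$, with error $2\varepsilon$.

Polynomials of degree one have equal means under $\Pi$ and $\Pi'$. Hence so do all the products. ∎

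**Lemma 2.** *Let $p$ be a density with $\nu\{p=t\}=0$ for all $t>0$. Let $p_n\ge0$ converge to $p$ in $L^1$, and let $\alpha_n\to\alpha$. Then the smallest upper level set of $p_n$ with $p_n$-mass at least $1-\alpha_n$ converges in symmetric difference to the level set of $p$ with mass $1-\alpha$.*

*Proof.* The function $t\mapsto\int_{p\ge t}p$ is continuous. Choose $t_1<t_2$ at which it equals $1-\alpha+\varepsilon$ and $1-\alpha-\varepsilon$. Since $\nu\{p=t_i\}=0$, the sets $\{p_n\ge t_i\}$ and their masses converge to those of $p$. The set in question therefore eventually lies between $\{p_n\ge t_2\}$ and $\{p_n\ge t_1\}$. Finally, $\nu\{t_1\le p<t_2\}\le2\varepsilon/t_1$, which tends to zero with $\varepsilon$. ∎

*Proof of Theorem 1.* By the Cauchy–Schwarz inequality, $\mathbb E\|\widehat\mu-\mu_4(\Pi)\|_J\le K^{-1/4}$. So $\Pi\in\mathcal U$ with probability at least $1-K^{-1/8}$. The coverage event is a union of cells at level $\hat\jmath$, and has probability at least $1-\alpha_0$ under $\widehat\Pi$ unless the region is $\mathbb R$. When $\Pi\in\mathcal U$, its probability under $\Pi$ differs from that under $\widehat\Pi$ by at most $2^{-\hat\jmath}$. Adding the error terms proves validity.

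Now let $\Pi$ be complete and satisfy Assumption 1. We claim that, for each fixed $j$,
$$\sup\left\{\|\mu_N(\Pi')-\mu_N(\Pi)\|_j:\ \|\mu_4(\Pi')-\mu_4(\Pi)\|_J\le2K^{-1/8}\right\}\to0. \tag{4}$$
Identify each observation with the decreasing sequence of cells that contain it. The space of all decreasing sequences of cells is compact and metrizable, and each cell is open and closed in it. Hierarchical laws on this space form a compact set on which cell probabilities are continuous. The law $\Pi$ remains complete there, because the cells generate the Borel sets. If (4) failed, a subsequential limit would have the same $\mu_4$ as $\Pi$ and a different $\mu_N$. This contradicts Lemma 1.

By (4), $\hat\jmath\to\infty$ and $\alpha_0\to\alpha$ in probability. Let $p_j$ be the conditional histogram under $\Pi$ at level $j$, and measure distances in $L^1(\text{law}(W)\times\nu)$. Martingale convergence on bounded ranges of $y$, together with tightness of the target, gives $p_j\to p$. When $\Pi\in\mathcal U$, the distance from $\hat p$ to $p_{\hat\jmath}$ is at most
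$$2\|\mu_N(\widehat\Pi)-\mu_N(\Pi)\|_{\hat\jmath}\le2^{1-\hat\jmath}.$$
Thus $\int|\hat p(y\mid W)-p(y\mid W)|\,dy\to0$ in probability. Apply Lemma 2 along almost surely convergent subsequences. ∎

*Proof of Proposition 1.* Suppose that $w\in L^2(G)$ and $\mathbb E\{w(b)\mid X,Y\}=0$. For almost every $x$, the integral $\int e^{y\vartheta-c(\vartheta)}w(b)\,G(db)$ converges absolutely and vanishes for almost every $y$ in an interval. By uniqueness of Laplace transforms, the image of the signed measure $wG$ under $b\mapsto z(x)'b$ is zero. So the Fourier transform of $wG$ vanishes on the line through $z(x)$. For a random intercept this proves $w=0$. In the second case the transform is real analytic, by the Cauchy–Schwarz inequality and the moment condition. By continuity it vanishes on an open set, and hence everywhere. ∎

### Proof of Theorem 3

Assign each real number to its nearest grid point. For a complex measure $\eta$, put $Q(\eta)=\sum_I|\eta(I)|^2$, where $I$ runs over the dyadic blocks of the grid at all $\ell+1$ levels. The next lemma uses the dyadic decomposition behind the Rademacher–Menshov inequality.

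**Lemma 3.** *Every staircase $A$ satisfies $|\eta^{\otimes2}(A)|\le2(\ell+1)^2Q(\eta)$.*

*Proof.* Reversing an axis preserves the dyadic blocks. So we may take $A=\{(i,j):j\le f(i)\}$ with $f$ nondecreasing. Let $i_s$ be the first index of the block at level $s$ that contains $i$, so that $i_\ell=i$. The interval $(0,f(i)]$ is the disjoint union of $(0,f(i_0)]$ and the intervals $(f(i_{s-1}),f(i_s)]$ for $1\le s\le\ell$.

This splits $A$ into $\ell+1$ layers. Each layer is a union of rectangles $I\times J_I$, with distinct dyadic blocks $I$ and, by monotonicity, disjoint intervals $J_I$. Each $J_I$ is a disjoint union of at most $2(\ell+1)$ dyadic blocks, so $\sum_I|\eta(J_I)|^2\le2(\ell+1)Q(\eta)$. Apply the Cauchy–Schwarz inequality in each layer. ∎

*Proof of Theorem 3.* Call a quantity *moderate* if it is bounded by a power of $2\kappa(\ell+1)\Lambda$ whose exponent depends only on $N$. A *defect* is a polynomial $D$ of degree at most two whose kernel is moderate and for which $\|D\|_0/\varepsilon$ is moderate. A *monomial* is a product of at most $N$ of the $f_k[P]$. Monomials are bounded by one at every $P$. We omit the argument $[P]$ where convenient.

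*Step 1: expansion around the model.* Put $P^\circ=\sum_kf_k[P]q_k$ and $\eta=P-P^\circ$. For every $P$ we have $\|P^\circ\|\le\Lambda^2$. Expand $P^{\otimes N}$ according to the first two positions at which $\eta$ occurs:
$$\begin{aligned}
P^{\otimes N}={}&(P^\circ)^{\otimes N}+\sum_i(P^\circ)^{\otimes(i-1)}\otimes\eta\otimes(P^\circ)^{\otimes(N-i)}\\
&+\sum_{i<j}(P^\circ)^{\otimes(i-1)}\otimes\eta\otimes(P^\circ)^{\otimes(j-i-1)}\otimes\eta\otimes P^{\otimes(N-j)}.
\end{aligned}\tag{5}$$
Integrate $F$ against (5).

By Lemma 3, the last sum contributes at most a moderate multiple of $Q(\eta)$ in absolute value. We have $\eta=\int\eta_u\,P(du)$, where $\eta_u=\delta_u-\sum_kf_k(u)q_k$ has norm at most $2\Lambda^2$. So $Q(\eta)$ is a polynomial of degree two with kernel bounded by $4(\ell+1)\Lambda^4$. Also $Q(\eta)\le(\ell+1)\|\eta\|^2$, so (i) bounds its mean under $\Pi_0$ by $(\ell+1)\varepsilon^2$.

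The first term of (5) contributes a linear combination of monomials. The middle sum contributes terms of the form $(\int w\,d\eta)\times$ monomial, with $|w|\le\Lambda^{N-1}$. By (i), each $\int w\,d\eta$ is a defect. The number of terms and their coefficients are moderate.

*Step 2: reduction of monomials.* Given $f_{k_1}\cdots f_{k_n}$, put $g_1=f_{k_1}$, and for $j\ge2$ let $g_j$ approximate $f_{k_1}\cdots f_{k_j}$ as in (ii). Then $D_j=g_{j-1}f_{k_j}-g_j$ has degree two and $\|D_j\|_0\le2\varepsilon$, so it is a defect. Telescoping gives, at every $P$,
$$f_{k_1}\cdots f_{k_n}=g_n+\sum_{j=2}^nD_j\,f_{k_{j+1}}\cdots f_{k_n}. \tag{6}$$
Thus the first two parts of (5) contribute a polynomial of degree one plus terms of the form defect $\times$ monomial.

*Step 3: a second reduction.* A term with an empty monomial already has degree two. In every other term, apply (6) again:
$$|D\,f_{k_1}\cdots f_{k_n}-D\,g_n|\le\sum_{j=2}^n|D||D_j|\le\frac12\sum_{j=2}^n\left(|D|^2+|D_j|^2\right).$$
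The product $Dg_n$ has degree at most three, and the right side has degree at most four.

Collecting terms and taking real parts gives
$$|F[P]-H_3[P]|\le S[P]\qquad\text{for every }P.$$
Here $H_3$ has degree three, and $S$ is a moderate multiple of the sum of $Q(\eta)$ and a moderate number of squared moduli of defects. Both have moderate kernels, which we may take to be real. The mean of $S$ under $\Pi_0$ is at most a moderate multiple of $\varepsilon^2$. Set $H=H_3-S$. Then $F-2S\le H\le F$ at every $P$, and the theorem follows for $c_N$ large enough. ∎

### Proof of Theorem 2

*Complexity of the proposal.* The quantity $\bar\sigma$ is nondecreasing in each history coordinate. If the two free arguments of $F$ are both in the history, each indicator in $F$ restricts $\bar\sigma$ to a union of at most $k_0+1$ intervals. Each interval gives a difference of two staircases.

If one free argument is $u_N$, split the $\bar\sigma$-axis into at most $k_0$ intervals on which the relevant polynomial is monotone. On one such interval, extend the threshold monotonically by $-\infty$ on one side and $+\infty$ on the other. This gives a staircase. Subtracting the half-line on which the extension is $+\infty$ leaves the required piece. So $F$ has complexity $(\kappa,\ell)$.

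*Validity.* Condition on the first fold. If $\hat\alpha\le0$, the fallback is used and there is nothing to prove. Otherwise, note that the transformed data follow a hierarchical law, whatever $\Pi$ is. Let $\pi$ be the coverage probability of $\widetilde C$. Since $F\le\mathbb 1\{F=1\}$, Theorem 3 gives $\mathbb E\overline H\le\pi$.

The decision (2) is independent of the target cluster and of the third fold. If $\pi\ge1-\alpha$, both possible outputs have coverage at least $1-\alpha$. If $\pi<1-\alpha$, Hoeffding's inequality shows that (2) holds with probability at most $1/K$. The miscoverage is then at most $1/K+(\alpha-1/K)=\alpha$.

*Efficiency.* Let $\Pi=\Pi_\psi$, and work on the event $|\hat\psi-\psi|\le K^{-1/2}\log K$. Put $\rho_K=B\log^2K/\sqrt K$. On this event $\rho_K\le(\Lambda_K\log K)^c/\sqrt K\to0$, so $\hat\alpha\to\alpha$.

By Bernstein's approximation theorem, a function that is holomorphic and $O(R)$ within a fixed distance of $[-2R,2R]$ differs on that interval by $O(R^2e^{-c'k_0/R})$ from a polynomial of degree $k_0$. By Assumption 3, therefore, $\tilde e_\pm$ approximate the fitted endpoints to within $o(1/K)$. On $[-R,R]^N$, the function $F$ is then the indicator of a set that contains the fitted interval and lies within its $3/K$-enlargement.

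The complement of this cube has fitted probability $O(1/K)$, by Assumption 2. So the fitted mean of $H$ is at least $1-\hat\alpha-O(B/K)$. The Lipschitz condition in Assumption 2 transfers this bound to the true law:
$$\mathbb E\overline H\ge1-\alpha+B\,\frac{\log^2K-O(\log K)}{\sqrt K}.$$
By Hoeffding's inequality, (2) holds with probability at least $1-1/K$ for large $K$.

With probability $1-O(1/K)$ we also have $\max_{i\le M}|U_i|\le(\log K)^{3/2}$, and then the fitted endpoints are $o(R)$. The proposal is then an interval. By Assumption 3 and boundedness of the covariates, the logarithms of its endpoints are within $O(\rho_K)$ of those of $C_\Pi^{(\alpha)}$. The symmetric difference has length $O(\rho_Ke^{e_+})$. Take expectations, and add $O(1/K)$ for the excluded events. ∎

### Proof of Proposition 2

*Product cost in (a).* We have $U=\theta+\log\epsilon$, and $\log\epsilon$ has characteristic function $\varphi(s)=\Gamma(a+is)/\Gamma(a)$. By Stirling's formula, locally uniformly in $a$,
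$$|\varphi(s)|\asymp(1+|s|)^{a-1/2}e^{-\pi|s|/2}. \tag{7}$$
Let $r=C\log(1/\varepsilon)$ and $s_k=\pi k/r$. For the $O(r^2)$ integers $k$ with $|s_k|\le r$, take
$$f_k(u)=e^{is_ku},\qquad q_k(du)=(2r)^{-1}e^{-is_ku}\,\mathbb 1\{|u|\le r\}\,du.$$
Then $\sum_kf_k[P]q_k$ is a partial Fourier sum of the density of $P$ wrapped onto $[-r,r]$. Its distance from $P$ is at most
$$2P(|U|>r)+\sum_{|s_k|>r}|\varphi(s_k)|.$$
The marginal law of $U$ has exponential tails, so (i) holds for large $C$.

For (ii), put $s=\sum_is_{k_i}$ and $g(u)=e^{isu}\prod_i\varphi(s_{k_i})/\varphi(s)$. Then $g[P]=\prod_if_{k_i}[P]$ exactly under the model. Since $|s|\le\sum_i|s_{k_i}|$, (7) gives $|g|=O(r^{Na})$. Hence $\Lambda_K\le(\log K)^{O(1)}$.

*Assumption 2 in (a).* The joint law of $\theta$ and four pairs has locally bounded Fisher information, which gives the Lipschitz condition. The exponential moment is immediate.

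Regress $\log Y$ on $X$ by least squares. The regression errors have within-cluster covariance $\tau^2$ and variance $\tau^2+(\log\Gamma)''(a)$, and the intercept is shifted by $(\log\Gamma)'(a)$. So $\psi$ is a locally Lipschitz function of the means of finitely many quadratic functions of the covariates and log responses of a cluster. Truncate these functions at $\log^3K$ and apply Bernstein's inequality. The moment estimator is then within $O(\sqrt{\log(K)/K})$ of $\psi$ with probability $1-O(1/K)$. Round it to a grid of mesh $1/K$, and use a fixed point of $\Psi$ when it is undefined or lies outside $\Psi$.

*Assumption 3 in (a).* The posterior density of $v=-\theta$ is proportional to $\exp\{Mav-e^{\sigma+v}-v^2/(2\tau^2)\}$. Its mode is $\xi-\sigma$, where $\xi$ solves
$$\xi+\tau^2e^\xi=\sigma+Ma\tau^2. \tag{8}$$
The deviation $V$ from the mode has density proportional to $e^{-\Phi}$, with
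$$\Phi(v)=e^\xi(e^v-1-v)+v^2/(2\tau^2).$$
Therefore $U_N-(\sigma-\xi)$ has predictive density $f(t)=\mathbb Ef_a(t+V)$, where $f_a(t)=e^{at-e^t}/\Gamma(a)$.

On the scale of the response, the predictive density is proportional to $k(t)=e^{-t}f(t)$. This function is analytic and log-concave, since convolution preserves log-concavity. It vanishes at $\pm\infty$ because $a>1$. Thus $e_\pm=\sigma-\xi+E_\pm$, where $E_-<E_+$ is the unique solution of
$$k(E_-)=k(E_+),\qquad\int_{E_-}^{E_+}f=1-\alpha. \tag{9}$$
The Jacobian determinant of (9) is $k'(E_-)f(E_+)-k'(E_+)f(E_-)>0$.

The law of $V$ tends to $N(0,\tau^2)$ as $\xi\to-\infty$, and to the point mass at zero as $\xi\to\infty$. The statements about (9) hold at these limits too, and $f$ and $f'$ vary continuously. By compactness of $[-\infty,\infty]$, the $E_\pm$ are bounded and the determinant is bounded away from zero, locally uniformly in $(a,\tau,\alpha)$.

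Convexity gives $\Phi(v/2)\le\Phi(v)/2$, and hence
$$\mathbb E\,e^{\Phi(V)/2}\le2. \tag{10}$$
A complex change of size $\delta$ in $(\xi,\tau)$ changes $\Phi$ by $O(\delta)\Phi$. By (10), it changes the normalizing constant by a factor $1+O(\delta)$. Moreover, $f_a(t)$ is bounded for $|\operatorname{Im}t|\le1$ and complex $a$ near its real value. So $f$ is holomorphic and bounded in $(t,a,\tau,\xi)$ on complex neighborhoods whose radius does not depend on $\xi$. The holomorphic implicit function theorem gives the same property for $E_\pm$ as functions of $(a,\tau,\alpha,\xi)$.

At a real solution $\xi_0$ of (8), divide that equation by $1+\tau^2e^{\xi_0}$. The same theorem shows that $\xi-\xi_0$ is holomorphic and bounded in $(\sigma,a,\tau)$ on a neighborhood of fixed radius. Cauchy's estimates now give the derivative bounds of Assumption 3.

Finally, (8) gives
$$-Ma\tau^2\le\sigma-\xi\le\max(\sigma,\tau^2).$$
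The upper bound shows that $e^{e_+}=O(1+e^\sigma)$ is integrable. For later use, the lower bound shows that the predictive density of the response is uniformly bounded, because $\sup k=O(\mathbb Ee^V)=O(1)$ by (10).

*Part (b).* Product cost is unchanged by the bijection $t\mapsto\log t$, so we work with $T$. Let $P_b$ be its law given $b$. The map $\zeta=(b-1)/(b+1)$ sends the right half-plane onto the unit disc. Since $L$ has no zeros, $b\mapsto P_b$ is holomorphic with values in $L^1$. Hence, on the whole disc,
$$P_b=\sum_{k\ge0}\zeta^k\tilde q_k,\qquad(b+1)e^bL(b)=\sum_{j\ge0}a_j\zeta^j,$$
with $\|\tilde q_k\|\le e^{o(k)}$ and $|a_j|\le e^{o(j)}$.

Let $\mathcal L_n(t)$ be $e^{-t}$ times the $n$th Laguerre polynomial evaluated at $2t$. Classically, $|\mathcal L_n|\le1$ on $[0,\infty)$ and $\int_0^\infty e^{-bt}\mathcal L_n(t)\,dt=\zeta^n/(b+1)$. For an integer $r$, define
$$g_k(t)=\frac{\mathbb 1\{1\le t\le r\}}{h(t)}\sum_{j\le r}a_j\,\mathcal L_{j+k}(t-1).$$
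By the conditions on $h$, all the $g_k$ are bounded by one number $A=e^{o(r)}$, which we take to be at least one.

On the compact interval that supports $G$, $|\zeta|$ is bounded away from one and $b$ is bounded away from zero. The truncations of the sum and of the integral therefore have exponentially small effects, and
$$g_k[P_b]=\zeta^k+O(e^{-cr})$$
uniformly in $k\ge0$ and in $b$.

Take $f_k=g_k/A$ and $q_k=A\tilde q_k$ for $0\le k\le r$. In (ii), take $g=A^{-n}g_{k_1+\dots+k_n}$. Both errors in Definition 3 are exponentially small in $r$. Choosing $r=\lceil C\log(1/\varepsilon)\rceil$ gives $\Lambda=\varepsilon^{-o(1)}$. ∎

### Proof of Theorem 4

**Lemma 4.** *Let the predictive density under $\Pi$ be bounded by a constant $C$. Let $\lambda$ be an exchangeable law of $N$ pairs, with $m$-dimensional marginal $\lambda_m$, such that*
$$\frac{d\lambda}{d\mu_N(\Pi)}\le C,\qquad\left|\frac{d\lambda_m}{d\mu_m(\Pi)}-1\right|\le\frac C{\sqrt{K\log K}}.$$
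*Suppose that, under $\lambda$, the region $\widehat C$ has coverage at least $1-\alpha$, while $C^{(\alpha)}_\Pi$ has coverage at most $1-\alpha-\Delta$, where $\Delta\ge1/K$. Then $\mathcal R_K(\widehat C,\Pi)\ge c\Delta$ for large $K$, where $c>0$ depends only on $C$.*

*Proof.* The event that the target lies in $\widehat C\setminus C_\Pi^{(\alpha)}$ has probability at least $\Delta$ under $\lambda$. Under $\Pi$, its probability is $\pi\le\max(1,C)\mathcal R_K$. Put $q=\log K$. By $1+x\le e^x$ and Hoeffding's lemma, the likelihood ratio of one calibration cluster has $q$th moment at most $\exp\{qC^2/(2K)\}$. So the likelihood ratio of all the data has $L^q$ norm at most $Ce^{C^2/2}$. Hölder's inequality gives $\Delta\le Ce^{C^2/2}\pi^{1-1/q}$. The claim follows because $\Delta^{1/(q-1)}$ is bounded away from zero. ∎

*Part (a).* By (8), $\xi\to\infty$ and $\sigma-\xi\to\infty$ as $\sigma\to\infty$. Hence
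$$e_+(\sigma)\to\infty,\qquad e_+(\sigma)-\sigma\to-\infty. \tag{11}$$
Let $P^*$ keep the covariate law, and make $U$ independent of the covariates and uniform on $[u,u+1]$. For a large fixed $u$, (11) shows that $C_\Pi^{(\alpha)}$ never covers in a cluster with law $P^*$. Let $\Pi'$ draw $P^*$ with probability $\delta=(K\log K)^{-1/2}$, and draw from $\Pi$ otherwise. Under $\Pi$, the density of $(U_1,\dots,U_N)$ is positive and continuous. So Lemma 4 applies to $\lambda=\mu_N(\Pi')$, with $\Delta=(1-\alpha)\delta$.

*Part (b).* By (11), there are arbitrarily large $u$ with $e_+'(u+\log M)\ne0$. Consider the point with $u_1=\dots=u_M=u$ and $u_N=e_+(u+\log M)$. If any of the first $M$ coordinates is treated as the target, it lies strictly above its own interval. This follows from (11) and $M\ge2$. Near this point, the symmetrized indicator of coverage is therefore $N^{-1}\mathbb 1\{u_N\le e_+(\sigma)\}$.

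All partial derivatives of $u_N-e_+(\sigma)$ are nonzero at the point. So there is a small axis-parallel box nearby with exactly one vertex strictly inside the covered set and all other vertices strictly outside. Let $g_i$ be the difference of two narrow uniform densities, centered at the two ends of the $i$th side of the box.

Add $\delta$ times the symmetrization of $g_1\otimes\dots\otimes g_N$ to the density of $(U_1,\dots,U_N)$. For small fixed $|\delta|$, the result is an exchangeable density with bounded likelihood ratio. Each $g_i$ integrates to zero, so all proper marginals are unchanged. The coverage changes by $\pm\delta/N$. Choose the sign of $\delta$ that lowers it, and apply Lemma 4.

*Part (c).* We use an oscillating perturbation, as in lower bounds for deconvolution (Fan, 1991). Let $v_n=\tau^2/(1+n\tau^2)<1$ be the posterior variance of $\theta$ given $n\ge1$ observations. Put $\delta=(K\log K)^{-1/4}$. Let $\Pi'$ multiply the error density by $1+\delta g$, where
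$$g(\epsilon)=\cos(\omega\epsilon)-e^{-\omega^2/2}$$
and $\omega$ satisfies $e^{-\omega^2v_m/2}\le\delta$.

The likelihood ratio of a calibration cluster is
$$\mathbb E\Big[\prod_{i\le m}\{1+\delta g(Y_i-\theta)\}\ \Big|\ Y_1,\dots,Y_m\Big]=1+O(\delta e^{-\omega^2v_m/2})+O(\delta^2)=1+O(\delta^2).$$
The likelihood ratio of the target cluster is bounded.

The minimal length region is $\{|A|\le z\}$, where $A=Y_N-v_M\sum_{i\le M}Y_i$ has variance $s^2=1+v_M$ and density $f_A$. Its coverage under $\Pi'$ is
$$1-\alpha+\delta\sum_{i\le N}\mathbb E\left[\mathbb 1\{|A|\le z\}\,g(\epsilon_i)\right]+O(\delta^2).$$
Given $A$, the error $\epsilon_N$ is normal with mean $A/s^2$ and variance $v_M/s^2=v_N$. The other errors have conditional variance $1-v_M^2/s^2>v_N$. Integration by parts therefore shows that the sum equals
$$e^{-\omega^2v_N/2}\left\{\frac{2s^2f_A(z)}{\omega}\sin\left(\frac{\omega z}{s^2}\right)+O(\omega^{-2})\right\}.$$
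Take the least admissible $\omega>0$ at which the sine is $-1$. It exceeds $\{2\log(1/\delta)/v_m\}^{1/2}$ by $O(1)$. Since $v_N<v_m$, the $O(\delta^2)$ term is negligible, and the coverage falls by
$$\Delta=\delta^{1+v_N/v_m+o(1)}=K^{-\gamma-o(1)}.$$
Apply Lemma 4.

*Part (d).* Given the sum $s$ of the history, the predictive density is proportional to
$$\int e^{b(s+y-N/2)}\left\{\frac{b/2}{\sinh(b/2)}\right\}^NG(db).$$
It is uniformly bounded, and strictly increasing in $|s+y-N/2|$. So Assumption 1 holds, and Proposition 1 gives completeness. Near each vertex of $[0,1]^N$, the target is covered exactly when its value at that vertex is not the strict minority value of the history.

Let $\Psi_b(u)$ be the coverage of $C_\Pi^{(\alpha)}$ in a cluster with law $(1-u)P_{-b}+uP_b$. This is a polynomial in $u$. As $b\to\infty$, the laws $P_{-b}$ and $P_b$ concentrate at 0 and 1. The coefficients of $\Psi_b$ therefore converge to those of the corresponding polynomial $\Psi_\infty$ for Bernoulli$(u)$ observations. Since $M\ge3$,
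$$\Psi_\infty(0)=\Psi_\infty(1)=1,\qquad\Psi_\infty'(1)=-\Psi_\infty'(0)=1,\qquad\Psi_\infty(1/2)\le\tfrac12+\tfrac12\cdot\tfrac38=\tfrac{11}{16}.$$
Here $3/8$ bounds the probability of a tie in the history.

We match moments along a segment, as do Vandermeulen and Scott (2019). Let $\chi_\rho$ put mass $\frac12(1+2\rho)^{-2}$ at each of $-\rho$ and $1+\rho$, and the remaining mass at $1/2$. Its first three moments do not depend on $\rho\ge0$, while
$$\frac{d}{d\rho}\int\Psi_\infty\,d\chi_\rho\Big|_{\rho=0}=4\Psi_\infty(1/2)-3\le-\tfrac14.$$
Choose $b_0$ so large that the corresponding derivative for $\Psi_b$ is at most $-1/8$ for all $b\in[b_0,b_0+1]$. On this range the densities of $P_{\pm b}$ are bounded above and below. So, for a small fixed $\rho>0$, the combinations with $u=-\rho$ and $u=1+\rho$ are probability laws, and $\int\Psi_b\,d\chi_\rho\le\int\Psi_b\,d\chi_0-\rho/16$.

Under $\Pi$, the laws $P_{-b}$ and $P_b$ have equal weight, which corresponds to $u\sim\chi_0$. Define $\Pi'$ by using $u\sim\chi_\rho$ instead whenever $|b|\in[b_0,b_0+1]$. The law of three observations is cubic in $u$, so $\mu_3(\Pi')=\mu_3(\Pi)$. The likelihood ratio of the target cluster is bounded, and the coverage of $C_\Pi^{(\alpha)}$ falls by a positive constant. Lemma 4 completes the proof. ∎
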